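# Minimax Rates for Vaccine Effects in the Naturally Infected when Exposure Is Measured but the Infectious Dose Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Codi et al. (2026) interpret vaccine effects in the Naturally Infected as effects among people who receive a sufficient exposure. They suggest that measuring exposure would make their identifying assumptions testable. A monitor, however, records a dose, and which doses suffice must still be learned from the placebo arm. We determine the cost of this step up to constant factors. We assume that infection under placebo is a deterministic function of the dose and $d\ge1$ other variables, whose joint density is Lipschitz and bounded away from zero. The outcome is bounded and otherwise unrestricted. If the infectious dose is an $s$-Hölder function of the $d$ variables, the minimax error with $n$ participants per arm is of order $n^{-1/2}+n^{-\kappa}$, where
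$$
\kappa=\frac{1}{s+d}\left\{s+\frac{d}{3+\max(d,\,d/s)}\right\}.
$$
Root-$n$ estimation is therefore possible exactly when $s\ge1/\sqrt3$ for $d=1$, and $s\ge d(d+1)/(d+3)$ for $d\ge2$. If sufficiency is instead monotone in $k\ge2$ measured variables, then $\kappa=(2k+1)/\{k(k+2)\}$, so root-$n$ estimation is possible with two variables and impossible with three. The same rates give the smallest detectable violation of the exclusion restriction. They are attained by weights that use no outcome data.

## 1 Introduction

The Naturally Infected are the trial participants who would be infected without vaccine. Codi et al. (2026) show that the vaccine effect on a post-infection outcome in this group is identified under an exclusion restriction or under partial principal ignorability. Without either, their bounds are often wide.

Their Section 5 offers a way forward. Suppose that an unvaccinated person is infected if and only if their exposure is sufficient, where the sufficient amount may depend on personal characteristics. The Naturally Infected are then the sufficiently exposed, and the identifying assumptions could be checked if exposure were recorded.

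This check is simple when the *indicator* of sufficient exposure is recorded. A monitor would instead record quantities such as dose or duration. Placebo recipients reveal whether their exposure sufficed, but uninfected vaccine recipients do not. We must therefore average an outcome in one arm over a region whose boundary is learned from the other.

We ask how well this can be done when the monitor is perfect and sufficiency is exact, but no model is imposed on the outcome. We prove matching upper and lower bounds, without logarithmic gaps, for smooth and for monotone sufficiency rules. The cost of not knowing the rule is polynomially smaller than the error of the best classifier of exposure. It can nevertheless exceed $n^{-1/2}$. In that case the functionals of Codi et al. can be biased by more than any multiple of $n^{-1/2}$, and no test using the exposure data can reliably detect it.

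Supplement A compares these results with earlier work, and Supplement B contains the proofs.

## 2 Background

Consider a randomized trial with $n\ge3$ participants per arm, sampled independently from one population. Let $W=(X,T)\in[0,1]^{d+1}$, where $T$ is the measured dose. The vector $X$ holds $d\ge1$ baseline covariates or further features of the exposure. Let $S(z)\in\{0,1\}$ and $Y(z)\in[0,1]$ be the infection status and outcome under placebo ($z=0$) or vaccine ($z=1$).

As in Codi et al., we assume consistency, no interference, $S(1)\le S(0)$, and no effect of vaccination on exposure. In arm $z$ we observe $(W,S,Y)=(W,S(z),Y(z))$.

**Assumption 1.** *Necessary and sufficient exposure.* $S(0)=E=e(W)$ for an unknown binary function $e$ with $\int e\ge1/4$.

**Assumption 2.** *Regular design.* $W$ has an unknown density $g$ that is $G$-Lipschitz and satisfies $1/G\le g\le G$.

We combine these with one of the next two assumptions.

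**Assumption 3.** *Smooth infectious dose.* $e(x,t)=1\{t\ge\tau(x)\}$, where $\tau$ takes values in $[0,1]$ and $\|\tau-1/2\|_{C^s}\le L$.

Here $s,L>0$. The norm bounds all derivatives up to order $r=\lceil s\rceil-1$, and the $(s-r)$-Hölder constants of those of order $r$.

**Assumption 4.** *Monotone sufficiency.* $e$ is nondecreasing in each of its $d+1$ arguments. In this case we set $s=1$ in all formulas.

Let $\mathcal M$ denote the model given by Assumptions 1–3, or by Assumptions 1, 2 and 4. Every result holds for both choices. The values $(d,s,L,G)$ are known, and the constants in $\lesssim$ and $\asymp$ depend only on them.

The Naturally Infected effect is $\psi_1-\psi_0$, where $\psi_z=\mathbb E\{Y(z)\mid E=1\}$. Write $\bar\rho_0=P(E=1)$ and $\mu(w)=\mathbb E\{Y(1)\mid W=w\}$. The mean $\psi_{0,n}$ among infected placebo recipients estimates $\psi_0$ at rate $n^{-1/2}$. The other component is identified by
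$$
\psi_1=\frac1{\bar\rho_0}\int e\,\mu\,g .
$$

Without exposure data, Codi et al. identify $\psi_1$ in two ways. The *exclusion restriction* states that $\mathbb E[(1-E)\{Y(1)-Y(0)\}]=0$. It holds if and only if $\psi_1$ equals
$$
\psi_{1,\mathrm{ER}}=\big[\mathbb E\{Y(1)\}-\mathbb E\{(1-S(0))Y(0)\}\big]/\bar\rho_0 .
$$
*Ignorability* states that $\mathbb E\{Y(1)\mid S(1)=0,E,X\}$ does not depend on $E$. It implies that $\psi_1$ equals
$$
\psi_{1,\mathrm{PI}}=\mathbb E\big[\rho_1(X)\mu_{11}(X)+\{\rho_0(X)-\rho_1(X)\}\mu_{10}(X)\big]/\bar\rho_0 ,
$$
where $\rho_z(x)=P\{S(z)=1\mid X=x\}$ and $\mu_{zj}(x)=\mathbb E\{Y(z)\mid S(z)=j,X=x\}$. The model $\mathcal M$ imposes neither assumption.

## 3 Estimation

### 3.1 Locating the infectious dose

Define
$$
\nu=\max(d,d/s),\qquad \kappa=\frac{s+d/(3+\nu)}{s+d},
$$
and the scales
$$
m=\lceil n^{1/(s+d)}\rceil,\qquad M=m^d,\qquad h=m^{-s},\qquad J=\lceil M^{1/(3+\nu)}\rceil .
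$$
Then $nh\le M\lesssim nh$ and $J\lesssim n^{1/(d+3)}$. Moreover,
$$
\frac hJ\asymp n^{-\kappa},\qquad \frac{MJ^{1+\nu}}{n^2}\asymp n^{-2\kappa},\qquad \frac hn=o(n^{-2\kappa}). \tag{1}
$$

Split the placebo arm into three parts of size $n'=\lfloor n/3\rfloor$. The first part confines the boundary to a band of average thickness $O(h)$, which we cut into small cells.

We extend functions on the unit cube by zero. For a family $\mathcal B$ of disjoint cells, let $\Pi$ replace a function by its Lebesgue average on each cell, and by zero elsewhere.

**Lemma 1.** *From the first part one can construct a binary function $\hat e$ and a finite family $\mathcal B$ of disjoint cells of positive volume with the following properties. Almost surely, $\Delta=e-\hat e$ vanishes outside the cells. Uniformly over $\mathcal M$,*
$$
\mathbb E(\#\mathcal B)\lesssim MJ^{1+\nu},\qquad \mathbb E\|\Delta\|_1\lesssim h,\qquad \mathbb E\|\Delta-\Pi\Delta\|_1\lesssim h/J .
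$$

The construction is in Supplement B.1.

### 3.2 Corrected exposure weights

From the second part, compute a histogram estimate $\hat g$ with $\lceil n^{1/(d+3)}\rceil$ bins per side, truncated to $[1/G,G]$. With $i$ ranging over the third part, set
$$
\tilde e(w)=\hat e(w)+\sum_{B\in\mathcal B}\frac{1_B(w)}{n'|B|}\sum_i 1_B(W_i)\frac{S_i-\hat e(W_i)}{\hat g(W_i)} ,
$$
where $|B|$ denotes volume. Each misclassified placebo recipient thus changes the weights of vaccine recipients in the same cell.

Let $\Gamma(a,b)$ be $a/\max\{b,1/(8G)\}$, truncated to $[0,1]$. Let $P_n$ denote the average over the vaccine arm, and define
$$
\psi_{1,n}=\Gamma\{P_n(Y\tilde e),P_n\tilde e\},\qquad \psi^\circ_{1,n}=\Gamma\{P_n(Ye),P_ne\}.
$$
The first is our estimator. The second is the *oracle* mean, which would be available if $E$ were recorded.

**Theorem 1.** *Under Assumptions 1–2 and either 3 or 4,*
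$$
\sup_{\mathcal M}\ \mathbb E|\psi_{1,n}-\psi_{1,n}^\circ|\lesssim n^{-\kappa}.
$$
*If $\kappa>1/2$, then at every law in $\mathcal M$,*
$$
n^{1/2}\{(\psi_{1,n}-\psi_{0,n})-(\psi_1-\psi_0)\}\ \rightsquigarrow\ N\Big(0,\ \frac1{\bar\rho_0}\sum_{z=0}^1\operatorname{var}\{Y(z)\mid E=1\}\Big).
$$

See Supplement B.2 for the proof. The exponent balances the bias $h/J$, from cells that straddle the boundary, against the variance $\#\mathcal B/n^2$. Applying the same weights to $Y^2$ estimates the limiting variance consistently, so Wald intervals are asymptotically valid when $\kappa>1/2$ and that variance is positive.

A fitted probability of exposure cannot replace $\tilde e$ in $P_n(Y\tilde e)$. Suppose $\check e\in[0,1]$ is computed from the placebo arm. At each point, the sign of $\check e-e$ is determined by $e$. Hence one of the outcomes $Y(1)=E$ and $Y(1)=1-E$ gives $P_n(Y\check e)$ an absolute bias of at least $\frac12\mathbb E\int|\check e-e|g$. This is the error of recovering the set itself, whose classical minimax order is $n^{-s/(s+d)}$ (Korostelev and Tsybakov, 1993).

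## 4 Limits on estimation and testing

### 4.1 Undetectable failure of both identifying assumptions

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for every $n$, two priors on $\mathcal M$ have the following properties.*

1. *Under every law drawn from the first, $Y(0)$ and $Y(1)$ are fair coins independent of $(W,S(0),S(1))$. Thus the exclusion restriction and ignorability hold, and $\psi_1=\psi_0=1/2$.*
2. *Under every law drawn from the second, $\psi_0=\psi_{1,\mathrm{ER}}=\psi_{1,\mathrm{PI}}=1/2$, but $\psi_1\ge1/2+c_\epsilon n^{-\kappa}$.*
3. *The two mixture distributions of the trial data, including all exposure measurements, are within $\epsilon$ in total variation.*

*Under both priors, $W$ is uniform.*

The proof is in Supplement B.3. Under the second prior, the vaccine changes the outcome risk in a thin layer around the infectious dose. The net changes on the two sides cancel, and the placebo arm locates the layer too poorly to reveal them.

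### 4.2 Minimax rates

Let $r_n=n^{-1/2}+n^{-\kappa}$.

**Theorem 3.** *Under Assumptions 1–2 and either 3 or 4, the following hold for all large $n$. Infima are over all estimators.*

*(a) $\inf_{\hat\psi}\sup_{\mathcal M}\mathbb E|\hat\psi-\psi_1|\asymp r_n$, and the same holds for the effect $\psi_1-\psi_0$.*

*(b) $\inf_{\hat\psi}\sup_{\mathcal M}\mathbb E|\hat\psi-\psi^\circ_{1,n}|\asymp n^{-\kappa}$.*

*(c) Consider testing the exclusion restriction against $|\psi_{1,\mathrm{ER}}-\psi_1|\ge\delta$. For each $\alpha\in(0,1/2)$ there are constants $0<c_\alpha<C_\alpha$ with the following property. If $\delta\ge C_\alpha r_n$, some test has worst-case error probabilities summing to at most $\alpha$. If $\delta\le c_\alpha r_n$, they sum to at least $1-\alpha$ for every test.*

*(d) Every interval with 95% coverage of $\psi_1$ over $\mathcal M$ has expected length $\gtrsim n^{-\kappa}$ at some law under which the outcomes are independent fair coins.*

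See Supplement B.4 for the proof. Part (b) shows that $\kappa$ is exact even when it exceeds $1/2$.

For $s<1$, the condition $\kappa\ge1/2$ reduces to $3s^2\ge d^2$. For $s\ge1$, it reduces to $s\ge d(d+1)/(d+3)$. These give the thresholds in the abstract. Table 1 lists some cases.

**Table 1.** Exponents of $1/n$ for recovering the exposed set and for reproducing the oracle mean.

| Sufficiency rule | Set recovery, $s/(s+d)$ | Oracle mean, $\kappa$ | Root-$n$ estimation |
|---|---|---|---|
| Monotone in 2 variables | 1/2 | 5/8 | Yes |
| Monotone in 3 variables | 1/3 | 7/15 | No |
| Monotone in 4 variables | 1/4 | 3/8 | No |
| Smooth, $d=2$, $s=6/5$ | 3/8 | 1/2 | Yes |
| Smooth, $d=3$, $s=2$ | 2/5 | 1/2 | Yes |
| Smooth, $d=4$, $s=2$ | 1/3 | 3/7 | No |

## 5 Discussion

When $\kappa>1/2$, exposure monitoring can replace both identifying assumptions of Codi et al. An unknown infectious dose then costs nothing to first order relative to the oracle mean. If the monitor also certifies that some participants had no contact with the pathogen, they can be discarded. Theorem 1 then applies whenever the remaining population satisfies the assumptions, with $n$ the smaller remaining arm size. The discarded participants cause no dilution.

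When $\kappa<1/2$, even a perfect monitor cannot verify either assumption to root-$n$ accuracy. A monotone rule in dose, duration and one continuous measure of susceptibility already falls in this case.

The results have limits. The lower bound uses outcome regressions that change rapidly near the threshold, and smoothness assumptions on the outcome could permit faster rates. The upper bound uses exact sufficiency, error-free measurement, a Lipschitz design density and known $(s,L,G)$. We have not studied computation or finite-sample performance.

# Supplemental Material

## A Relationship to existing literature

The estimand, the exposure representation and the functionals $\psi_{1,\mathrm{ER}}$ and $\psi_{1,\mathrm{PI}}$ are from Codi et al. (2026). Their exposure argument builds on Stensrud and Smith (2023). Under Assumption 1, principal ignorability given all of $W$ holds automatically. One could therefore apply the one-step estimators of Codi et al. or Jiang et al. (2022) with $W$ as the covariate. Their root-$n$ theory requires convergence of an outcome regression, which cannot hold uniformly over $\mathcal M$.

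Kennedy et al. (2020) study principal strata that can be predicted from covariates, including perfectly. Their plug-in estimator of a stratum mean has an error bound that is first order in the error of the fitted stratum probability.

The closest rate results concern boundary functionals with a *known* weight (Korostelev and Tsybakov, 1993; Gayraud, 1997; Reiß and Selk, 2017). For $d=1$ and $s\le1$, the optimal rate there is $n^{-(s+1/2)/(s+1)}$. Our weight $\mu$ is arbitrary and is seen only through a second sample. For $d=s=1$, set recovery has exponent $1/2$, the known-weight problem has $3/4$, and ours has $5/8$. To our knowledge, the exponent $\kappa$, its change of form at $s=1$ and the resulting thresholds are new.

Several tools are borrowed. Localizing a boundary and then correcting by counting points comes from the boundary literature above. The two-sample correction is a second-order statistic in the sense of Robins et al. (2008). The mixture method follows Ingster and Suslina (2003) and Robins et al. (2009). Lemma S1 uses the Fourier argument behind ridgelet analysis (Candès, 1999). The width bound in Lemma S2 is in the spirit of the isolation lemma of Mulmuley et al. (1987).

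## B Proofs

Throughout, $[0,1]^d$ is divided into $M$ cubes $Q$ of side $1/m$.

### B.1 Proof of Lemma 1

*Smooth case.* Suppose $\|f\|_{C^s}\le2L$ and $\sup_Q|f|\le D$, where $D\ge h$. Then
$$
|f(x)-f(x')|\lesssim D\,(m|x-x'|)^{\min(s,1)},\qquad x,x'\in Q. \tag{S1}
$$
For $s\le1$ this is the Hölder condition. For $s>1$, the Taylor polynomial of $f$ on $Q$ approximates $f$ within $O(h)$ and $\nabla f$ within $O(hm)$. The polynomial is therefore $O(D)$ on $Q$. Its gradient is $O(Dm)$, by equivalence of norms on polynomials of fixed degree. This gives (S1).

Fix a countable, uniformly dense subset of the thresholds allowed by Assumption 3. Let $\mathcal V$ consist of those members that reproduce every label in the first part. Almost surely no sample point lies on the graph of $\tau$, so $\tau$ is in the closure of $\mathcal V$. Let $\hat\tau$ be the first member of $\mathcal V$, let $\hat e=1\{t\ge\hat\tau(x)\}$, and put
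$$
D_Q=\max\Big\{h,\ \sup_{\tau_1,\tau_2\in\mathcal V}\sup_Q|\tau_1-\tau_2|\Big\}.
$$
Then $|\tau-\hat\tau|\le D_Q$ on $Q$.

We claim that $\mathbb E D_Q\lesssim h$. Split $Q$ into a constant number $k_0$ of equal cubes, so that (S1) bounds the oscillation on each by $D/2$. Suppose $D_Q>2yh$ for some $y\ge1$. Then some $\tau_1\in\mathcal V$ has $D=\sup_Q|\tau_1-\tau|>yh$. On one of the small cubes $Q'$, the difference $\tau_1-\tau$ has constant sign and magnitude at least $yh/2$. Hence one of the $2k_0$ fixed regions
$$
\{(x,t):x\in Q',\ 0<\pm(t-\tau(x))<yh/2\}
$$
lies in the unit cube and contains no sample point. This has probability at most $2k_0\exp\{-n'yh/(2Gk_0M)\}$. Since $n'h\asymp M$, integrating over $y$ proves the claim.

Now split each $Q$ into $\lceil J^{\nu/d}\rceil^d$ equal cubes, and split $[-D_Q,D_Q]$ into $J$ equal intervals. A cell consists of the points with $x$ in one such cube and $v=t-\hat\tau(x)$ in one such interval. There are $O(MJ^{1+\nu})$ cells.

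With $f=\tau-\hat\tau$ we have $\Delta=1\{v\ge f(x)\}-1\{v\ge0\}$. Thus $\Delta$ vanishes outside the cells, and $\|\Delta\|_1\le\sum_QD_Q/M$. Because $\nu/d=1/\min(s,1)$, (S1) bounds the oscillation of $f$ on each small cube by $O(D_Q/J)$. So $\Delta$ is nonconstant on only $O(1)$ of the $J$ cells above that cube. These cells have total volume $O\{\sum_QD_Q/(MJ)\}$. Taking expectations completes this case.

*Monotone case.* Divide $[0,1]^{d+1}$ into cubes of side $1/m$. Group them into at most $(d+1)m^d$ chains in the direction $(1,\dots,1)$. By monotonicity, each chain consists of cubes with $e\equiv0$, then at most one mixed cube, then cubes with $e\equiv1$.

Call a cube *settled* if an earlier cube in its chain contains a label 1, or a later cube contains a label 0. On a settled cube $e$ is constant and known. Set $\hat e=e$ there and $\hat e=0$ elsewhere.

The $j$th cube of a chain with $e\equiv1$ is unsettled only if the preceding $j-1$ such cubes are empty. This has probability at most $\exp\{-n'(j-1)/(Gm^{d+1})\}$, and $n'\asymp m^{d+1}$. Cubes with $e\equiv0$ are treated symmetrically. So the expected number of unsettled cubes is $O(M)$, and their expected volume is $O(h)$.

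Form $\mathcal B$ by cutting each unsettled cube into $J^{d+1}$ equal cubes. By the chain argument on the finer grid, at most $(d+1)(mJ)^d$ of these are mixed. Their total volume is at most $(d+1)h/J$. ∎

### B.2 Proof of Theorem 1

The histogram has bias and standard deviation $O(n^{-1/(d+3)})$ at every point. Hence $\sup_w\mathbb E|\hat g(w)-g(w)|\lesssim1/J$.

Let $\varepsilon=\tilde e-e$. Given the first two parts of the placebo arm, its mean is the uniformly bounded function
$$
b_n=\Pi(\Delta g/\hat g)-\Delta .
$$
The operator $\Pi$ contracts $L^1$, and $\hat g$ is independent of $\Delta$. Lemma 1 therefore gives
$$
\mathbb E\|b_n\|_1\le\mathbb E\|\Pi\Delta-\Delta\|_1+G\,\mathbb E\int|\Delta|\,|\hat g-g|\lesssim h/J .
$$
The conditional variance of $\varepsilon(w)$ is at most $G^3/(n'|B|)$ for $w\in B$, and is zero outside the cells. Hence
$$
\mathbb E\|\varepsilon\|_2^2\lesssim h/J+MJ^{1+\nu}/n .
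$$

Under the same conditioning, $\int\varepsilon\mu g$ has mean $\int b_n\mu g$. Up to an additive constant, it is the average of the $n'$ independent terms $\Delta(W_i)\Pi(\mu g)(W_i)/\hat g(W_i)$. Its conditional variance is thus $O(\|\Delta\|_1/n)$, and
$$
\mathbb E\Big|\int\varepsilon\mu g\Big|\lesssim h/J+(h/n)^{1/2}.
$$

Given the whole placebo arm, $P_n(Y\varepsilon)$ has mean $\int\varepsilon\mu g$ and variance at most $G\|\varepsilon\|_2^2/n$. By (1),
$$
\mathbb E|P_n(Y\varepsilon)|\lesssim\frac hJ+\Big(\frac hn\Big)^{1/2}+\frac{(MJ^{1+\nu})^{1/2}}{n}\lesssim n^{-\kappa}.
$$
The same bound holds with $Y$ replaced by 1. Since $\Gamma$ is Lipschitz, the first claim follows.

Because $\bar\rho_0\ge1/(4G)$, the oracle equals $P_n(Ye)/P_ne$ with probability tending to one. It is independent of $\psi_{0,n}$. The delta method and Slutsky's lemma give the second claim. ∎

### B.3 Proof of Theorem 2

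We first treat the smooth model. In this subsection $J\ge1$ is an integer chosen at the end, and no constant depends on it.

Define a law $P_{\tau,f}$ as follows. Let $W$ be uniform, $S(0)=1\{T\ge\tau(X)\}$ and $S(1)=1\{T\ge7/8\}$. Given $W$, let $Y(0)$ and $Y(1)$ be independent Bernoulli variables with means $1/2$ and $\{1+f(W)\}/2$. We construct a random pair $(\tau,f)$. The first prior is the distribution of $P_{\tau,0}$, and the second is that of $P_{\tau,f}$.

#### B.3.1 Construction

Fix $\chi\in C^\infty(\mathbb R^d)$ with values in $[0,1]$, positive exactly on $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Split $[1/4,3/4]^d$ into $I$ equal cubes $U_i$, where
$$
I=1\ \text{ if } s\ge1,\qquad I=\lceil J^{1/s}\rceil^d\ \text{ if } s<1 .
$$
Let $\chi_i$ be $\chi$ rescaled to $U_i$. It equals 1 on the concentric half-size cube $U_i'$, which has volume $4^{-d}/I$.

Fix $\zeta\in C_c^\infty(-1,1)$ such that $\lambda=-\zeta^{(d-1)}(0)>0$ and $\eta=\zeta^{(d)}$ satisfies $|\eta|\le1$. Writing $\hat\eta$ for the Fourier transform, we have
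$$
\int\eta=0,\qquad\int_0^\infty\eta=\lambda,\qquad|\hat\eta(\omega)|^2\lesssim\min(1,|\omega|^d). \tag{S2}
$$

Put $p=d+2$. For $\theta=(a,b,c)\in\mathbb R\times\mathbb R^d\times\mathbb R$ and $\iota=(1/J,0,0)$, define
$$
\ell_\theta(u)=a+b\cdot u+cu_1^2,
$$
$$
K_{\theta,i}(u,v)=1_{U_i'}(u)\,\eta\big(J\{v-\ell_\theta(u)\}\big),\qquad F_{\theta,i}=K_{\theta-\iota,i}-K_{\theta+\iota,i}.
$$
The quadratic term is used in Lemma S2, where it prevents a logarithmic loss.

For $\theta\in[0,1]^p$ and $\sigma\in\{-1,1\}^I$, let
$$
\phi=\chi\,\ell_\theta-\frac1J\sum_i\sigma_i\chi_i,\qquad F=\sum_i\sigma_iF_{\theta,i}.
$$
The $2I$ terms that make up $F$ have disjoint supports. Therefore $|F|\le1$ and
$$
\|F\|_2^2=\sum_i\|F_{\theta,i}\|_2^2\le1/J. \tag{S3}
$$
With $A=p+2$, we have $|\phi|<A$, and $F$ vanishes for $|v|\ge A$.

The $C^s$ norm of $\phi$ is bounded uniformly in $J$. This is clear for $s\ge1$. For $s<1$ it holds because the bumps have height $1/J$, width of order $J^{-1/s}$ and disjoint interiors.

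For $u\in U_i'$ we have $\phi(u)=\ell_\theta(u)-\sigma_i/J$. For either sign, (S2) gives
$$
\int F(u,v)\,dv=0,\qquad\int_{\phi(u)}^\infty F(u,v)\,dv=\lambda/J. \tag{S4}
$$

Draw $(\theta_Q,\sigma_Q)$ uniformly and independently for each cube $Q$, and let $\phi_Q,F_Q$ be the resulting functions. On a cube with lower corner $x_Q$, use the coordinates $u=m(x-x_Q)$ and $v=(t-1/2)/(\gamma h)$. Set
$$
\tau(x)=\tfrac12+\gamma h\,\phi_Q(u),\qquad f(x,t)=F_Q(u,v).
$$
Since $hm^s=1$, a small enough constant $\gamma\le1/(4A)$ ensures $\|\tau-1/2\|_{C^s}\le L$. Also $\tau\in[1/4,3/4]$, and $f$ vanishes unless $t\in[1/4,3/4]$. So both priors are supported on $\mathcal M$, and property 1 holds.

By the first identity in (S4), $\mu_{zj}\equiv1/2$ for all $z,j$ under $P_{\tau,f}$. Hence $\psi_0=\psi_{1,\mathrm{ER}}=\psi_{1,\mathrm{PI}}=1/2$. By the second identity,
$$
\psi_1-\frac12=\frac{\int fe}{2\int e}\ge\frac{\gamma\lambda}{2\cdot4^{d}}\,\frac hJ . \tag{S5}
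$$

#### B.3.2 Preliminary results

**Lemma S1.** *For every $i$, every $c$ and every $\Phi\in L^2(\mathbb R^{d+1})$,*
$$
\int_{[0,1]^d}\int_{\mathbb R}\langle\Phi,K_{(a,b,c),i}\rangle^2\,da\,db\lesssim J^{-2-\nu}\|\Phi\|_2^2. \tag{S6}
$$
*If $\beta\in L^2(\mathbb R^p)$ has bounded support in $\mathbb R\times[0,1]^d\times\mathcal I$ for an interval $\mathcal I$, then*
$$
\Big\|\int\beta(\theta)K_{\theta,i}\,d\theta\Big\|_2^2\lesssim J^{-2-\nu}\,|\mathcal I|\,\|\beta\|_2^2. \tag{S7}
$$

*Proof.* The shear $v\mapsto v+cu_1^2$ preserves inner products, so we may take $c=0$ in (S6). Let $\hat\Phi(u,\omega)$ be the Fourier transform in $v$. The Fourier transform of $a\mapsto\langle\Phi,K_{(a,b,0),i}\rangle$ is
$$
J^{-1}\hat\eta(-\omega/J)\int_{U_i'}\hat\Phi(u,\omega)\exp(\mathrm i\,\omega\, b\cdot u)\,du .
$$

If $s<1$, Cauchy–Schwarz bounds its squared modulus by a constant times $J^{-2}I^{-1}\int|\hat\Phi|^2du$. Here $I\ge J^\nu$.

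If $s\ge1$, integrate its squared modulus over $b\in\mathbb R^d$. By Plancherel's theorem and (S2), the result is at most
$$
J^{-2}|\hat\eta(-\omega/J)|^2\Big(\frac{2\pi}{|\omega|}\Big)^d\int|\hat\Phi|^2du\lesssim J^{-2-d}\int|\hat\Phi|^2du .
$$
Here $\nu=d$. In both cases, integrating over $\omega$ gives (S6).

By duality, for each fixed $c$,
$$
\Big\|\int\beta(a,b,c)K_{(a,b,c),i}\,da\,db\Big\|_2\lesssim J^{-1-\nu/2}\|\beta(\cdot,\cdot,c)\|_2 .
$$
The triangle inequality and Cauchy–Schwarz in $c$ give (S7). ∎

For a polytope $\mathcal C\subset[0,1]^p$, let $\mathrm{wd}(\mathcal C)$ be the length of its projection onto the $c$-axis. Let $\mathrm{sh}(\mathcal C)$ be the volume of its projection onto the $(b,c)$-coordinates.

**Lemma S2.** *Let $(u_l,z_l)$, $l=1,\dots,N$, be independent. Suppose $u_l$ is uniform on $[0,1]^d$, and $z_l$ has conditional density at most 1 given $u_l$. The hyperplanes $H_l=\{\theta:\ell_\theta(u_l)=z_l\}$ cut $[0,1]^p$ into at most $2^N$ polytopes $\mathcal C$ of positive volume, and*
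$$
\mathbb E\sum_{\mathcal C}\frac{\mathrm{wd}(\mathcal C)\,\mathrm{sh}(\mathcal C)}{|\mathcal C|}\lesssim16^N .
$$

*Proof.* Each chord of $\mathcal C$ parallel to the $a$-axis either has length 1 or ends on some $H_l$. Hence
$$
\mathrm{sh}(\mathcal C)\le|\mathcal C|+\sum_l\mathrm{sh}(\mathcal C\cap H_l).
$$
The first term contributes at most $2^N$ to the sum in the lemma.

Fix $l$, write $u=u_l$, and condition on the other hyperplanes. They produce at most $2^{N-1}$ polytopes $\mathcal K$, each with at most $V=2^{N+2p}$ vertices. Almost surely, each $\mathcal C$ with $\mathrm{sh}(\mathcal C\cap H_l)>0$ is one of the two pieces into which $H_l$ cuts some $\mathcal K$. The two pieces are treated alike, so consider the lower one,
$$
\mathcal K_y=\Big\{\theta\in\mathcal K:\ell_\theta(u)\le\min_{\theta'\in\mathcal K}\ell_{\theta'}(u)+y\Big\},\qquad y=z_l-\min_{\theta'\in\mathcal K}\ell_{\theta'}(u)\in(0,p].
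$$
It contains the cone with base $\mathcal K\cap H_l$ and apex at a minimizing vertex. The coordinates $(\ell_\theta(u),b,c)$ have Jacobian 1, so $|\mathcal K_y|\ge y\,\mathrm{sh}(\mathcal K\cap H_l)/p$. By the density bound on $z_l$, the expected contribution of this piece is at most
$$
p\int_0^p\mathbb E_u\{\mathrm{wd}(\mathcal K_y)\}\,\frac{dy}y. \tag{S8}
$$

Let $\theta_j=(a_j,b_j,c_j)$ be the vertices of $\mathcal K$, and let $\theta_k$ be a minimizer. Write a point $\theta=(a,b,c)$ of $\mathcal K_y$ as a convex combination $\sum_j\pi_j\theta_j$. The nonnegative terms $\pi_j\ell_{\theta_j-\theta_k}(u)$ sum to at most $y$. Therefore
$$
|c-c_k|\le\sum_j\pi_j|c_j-c_k|\le\sum_{j:\,c_j\ne c_k}\min\Big\{1,\frac y{|q_{jk}(u)|}\Big\},\qquad q_{jk}=\frac{\ell_{\theta_j-\theta_k}}{c_j-c_k}.
$$

Each $q_{jk}$ is a monic quadratic in the first coordinate of $u$. If $|q_{jk}(u)|\le t$, that coordinate is within $\sqrt t$ of one of its two complex roots. So $P(|q_{jk}(u)|\le t)\le4\sqrt t$, which gives $\mathbb E_u\min(1,y/|q_{jk}|)\le8\sqrt y$.

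Summing over all ordered pairs $(j,k)$ removes the dependence of $k$ on $u$, and yields $\mathbb E_u\mathrm{wd}(\mathcal K_y)\le16V^2\sqrt y$. Thus (S8) is $O(4^N)$. Summing over $l$, over $\mathcal K$ and over the two pieces gives $O(N8^N)$. ∎

#### B.3.3 Distance between the mixtures

*The posterior given the placebo arm.* Call a placebo recipient *near* in $Q$ if $X\in Q$ and $|v|\le A$. The number $N_Q$ of such recipients is binomial, with mean $2A\gamma hn/M\le1/2$. The labels of all other placebo recipients do not depend on the random parameters.

Give the statistician the sign $\sigma_{Q,i}$ whenever a near recipient in $Q$ has $u\in U_i$. This can only increase the distance between the mixtures. Let $\mathcal D$ consist of the placebo data and these disclosed signs. It has the same distribution under both priors.

A near recipient $l$ in $Q$ is infected if and only if
$$
\ell_{\theta_Q}(u_l)\le z_l,\qquad z_l=\frac{v_l+J^{-1}\sum_i\sigma_{Q,i}\chi_i(u_l)}{\chi(u_l)} ,
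$$
and $z_l$ is determined by $\mathcal D$. Given $N_Q$ and all the signs, the pairs $(u_l,z_l)$ satisfy the hypotheses of Lemma S2 and are independent of $\theta_Q$.

Let $\mathcal C_Q$ be the polytope that contains $\theta_Q$. Given the locations and signs, $\mathcal C_Q=\mathcal C$ with probability $|\mathcal C|$. Given $\mathcal D$, the parameters of different cubes are independent. Within a cube, $\theta_Q$ is uniform on $\mathcal C_Q$, and the undisclosed signs are independent fair signs, independent of $\theta_Q$.

*Reduction to two moments.* Under the first prior, the vaccine arm has a fixed law and is independent of $\mathcal D$. Relative to that law, one vaccine recipient under $P_{\tau,f}$ has likelihood ratio $1+(2Y-1)f(W)$.

Let $f,f'$ be independent posterior draws given $\mathcal D$, and put $\xi_Q=\langle F_Q,F_Q'\rangle$. The second moment of the conditional likelihood ratio of the vaccine arm is
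$$
\mathbb E\Big\{\Big(1+\int ff'\Big)^n\,\Big|\,\mathcal D\Big\}\le\prod_Q\mathbb E\{\exp(\Lambda\xi_Q)\mid\mathcal D\},\qquad\Lambda=\frac{n\gamma h}M\le1 .
$$
By (S3), $|\xi_Q|\le1$. Also $\mathbb E(\xi_Q\mid\mathcal D)=\|\mathbb E(F_Q\mid\mathcal D)\|_2^2\ge0$. A Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. Averaging over $\mathcal D$, the divergence of the second mixture from the first satisfies
$$
\mathrm{KL}\le\sum_Q\mathbb E(\xi_Q+\xi_Q^2). \tag{S9}
$$
We bound the two moments for one cube and drop the subscript $Q$.

*First moment.* Undisclosed signs have posterior mean zero. So, with $\beta=1_{\mathcal C-\iota}-1_{\mathcal C+\iota}$,
$$
\mathbb E(F\mid\mathcal D)=\sum_{i\text{ disclosed}}\frac{\sigma_i}{|\mathcal C|}\int\beta(\theta)K_{\theta,i}\,d\theta .
$$
There are at most $N$ terms, and they have disjoint supports. By convexity, $\beta$ is nonzero on a length of at most $4/J$ of each line parallel to the $a$-axis that meets $\mathcal C$. Hence $\|\beta\|_2^2\le4\,\mathrm{sh}(\mathcal C)/J$, and (S7) gives
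$$
\mathbb E(\xi\mid\mathcal D)\lesssim NJ^{-3-\nu}\,\frac{\mathrm{wd}(\mathcal C)\,\mathrm{sh}(\mathcal C)}{|\mathcal C|^2}.
$$
Each polytope occurs with probability $|\mathcal C|$. Lemma S2 therefore yields $\mathbb E(\xi\mid N)\lesssim N16^NJ^{-3-\nu}$.

*Second moment.* Write $\xi=\sum_i\sigma_i\sigma_i'\xi_i$, where $\xi_i=\langle F_{\theta,i},F_{\theta',i}\rangle$. Averaging $\xi^2$ over the undisclosed signs gives
$$
\Big(\sum_{i\text{ disclosed}}\xi_i\Big)^2+\sum_{i\text{ undisclosed}}\xi_i^2\le(N+1)\sum_i\xi_i^2 .
$$
The posterior density of $\theta'$ is at most $1/|\mathcal C|$ on $[0,1]^p$. Apply (S6) with $\Phi=F_{\theta,i}$ to each of the two terms of $F_{\theta',i}$, and then use (S3). This gives
$$
\mathbb E(\xi^2\mid\mathcal D)\lesssim\frac{N+1}{|\mathcal C|}\,J^{-2-\nu}\sup_\theta\sum_i\|F_{\theta,i}\|_2^2\le\frac{N+1}{|\mathcal C|}\,J^{-3-\nu}.
$$
Averaging over the polytopes, $\mathbb E(\xi^2\mid N)\lesssim(N+1)2^NJ^{-3-\nu}$.

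*Conclusion.* Since $N$ is binomial with mean at most $1/2$, we have $\mathbb E(32^N)\le\exp(31/2)$. By (S9), $\mathrm{KL}\le C_0MJ^{-3-\nu}$ for a constant $C_0\ge1$. Choose
$$
J=\big\lceil(C_0M/\epsilon^2)^{1/(3+\nu)}\big\rceil .
$$
Pinsker's inequality gives property 3, and (S5) gives property 2.

*Monotone model.* Take $s=1$, keep $W$ uniform, and carry out the construction with
$$
T'=T+\frac1{4d}\sum_{j=1}^d(X_j-\tfrac12)
$$
in place of $T$. The pair $(X,T')$ has density 1 on a set containing $[0,1]^d\times[1/8,7/8]$, so every calculation above is unchanged. For small $\gamma$, each partial derivative of $\tau$ is at most $1/(4d)$ in absolute value. Then $1\{T'\ge\tau(X)\}$ is nondecreasing in every coordinate of $W$. Its integral is $1-\int\tau\ge1/4$. ∎

### B.4 Proof of Theorem 3

*Upper bounds.* Theorem 1 gives the upper bound in (b). The statistics $\psi^\circ_{1,n}$ and $\psi_{0,n}$ have mean absolute error $O(n^{-1/2})$, which gives the upper bound in (a). Replacing expectations by sample means, with the denominator bounded below by $1/(8G)$, estimates $\psi_{1,\mathrm{ER}}$ with error $O(n^{-1/2})$. For (c), reject when this estimate differs from $\psi_{1,n}$ by more than $\delta/2$, and apply Markov's inequality.

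*Lower bounds in (a) and (c).* Suppose two mixtures are within $\epsilon$ in total variation. Then every test between them has error probabilities summing to at least $1-\epsilon$. If their parameter values lie on opposite sides of an interval of length $\delta$, every estimator has worst-case mean absolute error at least $(1-\epsilon)\delta/4$. Theorem 2 thus gives the term $n^{-\kappa}$ in both parts.

For the term $n^{-1/2}$, take $\tau\equiv1/2$ and compare $f\equiv0$ with $f\equiv\epsilon n^{-1/2}$. Both laws lie in either model, and their divergence is at most $\epsilon^2$. Each of $\psi_1$, $\psi_1-\psi_0$ and $\psi_{1,\mathrm{ER}}-\psi_1$ changes by $\epsilon n^{-1/2}/2$.

*Lower bound in (b).* Use Theorem 2 with $\epsilon=1/2$, and let $\delta=c_{1/2}n^{-\kappa}$. Put $e_0=1\{T\ge1/2+\gamma hA\}$, with $T'$ in place of $T$ in the monotone model. The statistic $\bar\psi=\Gamma\{P_n(Ye_0),P_ne_0\}$ is observable.

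Under every law in either prior, $fe_0=0$ and $\int|e-e_0|\le h$. Write $U=P_n\{(Y-\frac12)e\}$ and $V=P_ne$, and define $U_0,V_0$ in the same way from $e_0$. Uniformly over these laws,
$$
U-U_0=\tfrac12\int fe+O_P\{(h/n)^{1/2}\},\qquad U_0=O_P(n^{-1/2}),
$$
$$
V-V_0=O_P(h),\qquad V=\int e+O_P(n^{-1/2}).
$$
Also $0\le\int fe\le h$. With probability tending to one the truncations in $\Gamma$ are inactive, and then
$$
\psi^\circ_{1,n}-\bar\psi=\frac{U-U_0}V+\frac{U_0(V_0-V)}{VV_0}=\psi_1-\frac12+O_P\{(h/n)^{1/2}\}.
$$
The remainder is $o_P(\delta)$ by (1).

For any estimator $\hat\psi$, consider the test that rejects when $\hat\psi-\bar\psi>\delta/2$. By Markov's inequality, its error probabilities under the two mixtures sum to at most
$$
8\,\delta^{-1}\sup_{\mathcal M}\mathbb E|\hat\psi-\psi^\circ_{1,n}|+o(1),
$$
where the $o(1)$ term does not depend on $\hat\psi$. That sum is at least $1/2$, which proves (b).

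*Part (d).* Use Theorem 2 with $\epsilon=0.1$. Under the second mixture, the upper endpoint of the interval is at least $1/2+c_\epsilon n^{-\kappa}$ with probability at least $0.95$. Under the first mixture this event has probability at least $0.85$, and the lower endpoint is at most $1/2$ with probability at least $0.95$. The expected length under the first mixture, and hence under one of its components, is at least $0.8\,c_\epsilon n^{-\kappa}$. ∎
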